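# A SHORT PROOF OF LOCAL SUPER-LINEAR CONVERGENCE OF THE SLANT NEWTON METHOD IN DISCRETE ELASTOPLASTICITY WITH HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one time step of small strain von Mises elastoplasticity with linear isotropic hardening and a positive hardening modulus. Gruber and Valdman proved that, after discretization in space, the slant Newton method for this problem converges locally super-linearly. We derive their theorem from one elementary pointwise inequality and one test of the error equation. No calculus of generalized derivatives and no abstract Newton theorem is used. The proof applies to every conforming finite dimensional space of displacements. The differentiability of the reduced energy is obtained on the way, without Moreau's theorem. In the spatially continuous case we prove local super-linear convergence under a reverse Hölder condition on the errors. An example with weak hardening shows that higher integrability of the iterated trial stresses cannot replace this condition.

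**Key words.** plasticity, hardening, slant Newton method, semismooth methods, super-linear convergence

**AMS subject classifications.** 74C05, 65J15, 65H10, 49M15

## 1. Introduction

We consider the convex minimization problem that arises in each implicit Euler step of quasi-static elastoplasticity with linear isotropic hardening. Its unknowns are the displacement and the plastic strain. The latter can be eliminated by an explicit formula [1], which leaves an equation for the displacement. This equation is not differentiable where the trial stress lies on the yield surface, so the classical theory of Newton's method does not apply.

Newton-type methods for such equations were analyzed by R. Blaheta [5]. P. G. Gruber and J. Valdman [10] showed by Moreau's theorem that the reduced energy is differentiable. They then proved that a slant Newton method converges locally super-linearly in the spatially discrete case [10, Theorem 4.14]. Their proof combines the slant differentiability of $\max\{0,\cdot\}$ from [11], chain and product rules for slanting functions, bounds for the linearized operator and its inverse, and the abstract convergence theorem of [7].

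The shortest other route known to us is based on semismoothness; see [14, 16] and the summary in [6, §§ 2.4, 3.2]. One shows that the stress-strain operator is semismooth, transfers this property to the assembled system, checks that the generalized Jacobians are regular, and applies the theorem of L. Qi and J. Sun [13]. For linear elements this gives quadratic convergence. The recent analysis of mixed $hp$-discretizations in [3] also rests on [13].

The contribution of this paper is a direct proof that needs neither theory. All of the non-smooth analysis is contained in Lemma 3.1, an explicit inequality for two vectors in a Euclidean space. Testing the error equation with the new error turns it into a bound for one Newton step (Lemma 4.2). Dominated convergence then gives the theorem of Gruber and Valdman (Theorem 4.3). Apart from elementary calculus and integration theory, we use only Korn's inequality, the Riesz representation theorem, and the existence of minimizers of coercive convex functionals.

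No mesh enters the argument. It therefore covers every conforming finite dimensional space, including those for which the strain varies inside the elements and the discrete operator is an integral rather than a finite sum. The trial stress of the solution may lie on the yield surface on a set of any measure.

Several ideas are taken from earlier work. M. Kojima and S. Shindo [12] used the fact that, near a solution, the smooth branch selected by an iterate is also valid at the solution. Lemma 3.1 is a global, quantitative form of this fact. Its qualitative content is known; see [6, § 2.4] and [2, Lemma 2.9]. Integrating a pointwise remainder is the usual treatment of superposition operators [11, 15, 17], and the ellipticity bound (4.4) below is that of [10, Lemma 4.9].

For the spatially continuous case, [10, Theorem 4.11] states a conditional result, which assumes that the yield function of the trial stress belongs to $L_{2+\epsilon}(\Omega)$. This statement needs a correction. We prove its conclusion under a different assumption, a reverse Hölder inequality for the errors (Theorem 4.5). The paper ends with an example, valid for sufficiently weak hardening, which shows the following:

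(i) In the continuous case, the iteration can cycle arbitrarily close to the solution, although all trial stresses are uniformly bounded.

(ii) In the discrete case, the radius of convergence can tend to zero with the mesh size.

## 2. Mathematical Model

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $\Gamma_D\subset\partial\Omega$ have positive surface measure. We set
$$V:=[H^1(\Omega)]^3,\qquad V_0:=\{v\in V \mid v_{|\Gamma_D}=0\},\qquad Q:=[L_2(\Omega)]^{3\times3}_{\rm sym}.$$
The displacements with the prescribed values on $\Gamma_D$ form a translate $V_D$ of $V_0$. We write $\langle\cdot,\cdot\rangle_F$ and $|\cdot|$ for the Frobenius product and norm. As usual, $\varepsilon(v):=\frac12(\nabla v+\nabla v^T)$ and $\operatorname{dev}q:=q-\frac13(\operatorname{tr}q)I$.

The Lamé constants $\lambda,\mu>0$ define $\mathbb Cq:=2\mu q+\lambda(\operatorname{tr}q)I$ and
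$$\langle q_1,q_2\rangle_{\mathbb C}:=\int_\Omega\langle\mathbb Cq_1,q_2\rangle_F\,\mathrm dx,\qquad \|w\|_E:=\|\varepsilon(w)\|_{\mathbb C}.$$
By Korn's inequality [8], the norms $\|\cdot\|_E$ and $\|\cdot\|_V$ are equivalent on $V_0$.

We fix a time step $k$. The data are the yield stress $\sigma_y>0$, the hardening modulus $H>0$, the load $l\in V^*$, the previous plastic strain $p_{k-1}\in Q$, and the previous hardening parameter $\alpha_{k-1}\in L_2(\Omega)$ with $\alpha_{k-1}\ge0$. The energy [10, (2.10)] is
$$\bar J(v,q):=\frac12\|\varepsilon(v)-q\|_{\mathbb C}^2+\int_\Omega\Big(\frac12\big(\alpha_{k-1}+\sigma_yH|q-p_{k-1}|\big)^2+\sigma_y|q-p_{k-1}|\Big)\mathrm dx-l(v)$$
if $\operatorname{tr}q=\operatorname{tr}p_{k-1}$, and $\bar J(v,q):=+\infty$ otherwise.

PROBLEM 2.1 (One time step). *Let $X$ be a closed subspace of $V_0$, let $v_D\in V_D$, and put $U:=v_D+X$. Minimize $\bar J$ over $U\times Q$.*

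The continuous case is $X=V_0$, $U=V_D$. The discrete case of [10] is $X=V_h\cap V_0$, $U=V_h\cap V_D\neq\emptyset$, with a finite element space $V_h\subset V$.

We will use the constants
$$\xi:=\frac{2\mu}{2\mu+\sigma_y^2H^2}\in\,]0,1[\,,\qquad \kappa:=\frac{\xi}{1-\xi}=\frac{2\mu}{\sigma_y^2H^2},\tag{2.1}$$
and the fields
$$s(v):=\sqrt{2\mu}\,\operatorname{dev}(\varepsilon(v)-p_{k-1}),\qquad r:=\frac{\sigma_y(1+H\alpha_{k-1})}{\sqrt{2\mu}}>0,\qquad Sw:=\sqrt{2\mu}\,\operatorname{dev}\varepsilon(w).$$
Up to the factor $\sqrt{2\mu}$, the field $s(v)$ is the deviatoric trial stress, and $|s(v)|-r$ is its yield function. Clearly,
$$s(v+w)=s(v)+Sw,\qquad \|Sw\|_Q\le\|w\|_E\qquad\forall\,v,w\in V.\tag{2.2}$$

## 3. A Pointwise Inequality and the Problem in the Displacement

Let $\mathbb D$ be the Euclidean space of trace-free symmetric $3\times3$ matrices. For $s\ne0$, let $\Pi_s$ be the orthogonal projection of $\mathbb D$ onto $s^\perp$. For the moment, $r>0$ is a number. We define
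$$\begin{aligned}G(s)&:=0,& N(s)&:=0&&\text{if }|s|\le r,\\ G(s)&:=s-r\frac{s}{|s|},\qquad& N(s)&:=\mathrm{Id}-\frac r{|s|}\Pi_s\qquad&&\text{if }|s|>r.\end{aligned}\tag{3.1}$$
The two formulas for $G$ agree on the sphere $|s|=r$. The mapping $G$ is continuous and is the gradient of $\Phi(s):=\frac12\max\{0,|s|-r\}^2$. Off the sphere, $N$ is the derivative of $G$. Every $N(s)$ is symmetric and satisfies $0\le N(s)\le\mathrm{Id}$.

A line meets the sphere in at most two points. Hence the fundamental theorem of calculus gives
$$G(t)-G(s)=\bar N\,(t-s),\qquad\text{where}\quad 0\le\bar N:=\int_0^1N(s+\theta(t-s))\,\mathrm d\theta\le\mathrm{Id}.\tag{3.2}$$

LEMMA 3.1. *For $t\in\mathbb D$ define the positive number*
$$\gamma(t):=\begin{cases}\min\big\{r,\big||t|-r\big|\big\}&\text{if }|t|\ne r,\\ r&\text{if }|t|=r.\end{cases}$$
*Then, for all $s,t\in\mathbb D$, the remainder $R(s,t):=G(t)-G(s)-N(s)(t-s)$ satisfies*
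$$|R(s,t)|\le|s-t|\,\min\Big\{1,\frac{|s-t|}{\gamma(t)}\Big\}.\tag{3.3}$$

*Proof.* By (3.2), $R=(\bar N-N(s))(t-s)$. The symmetric operator $\bar N-N(s)$ lies between $-\mathrm{Id}$ and $\mathrm{Id}$, so $|R|\le|s-t|$. It remains to treat the case $|s-t|<\gamma(t)$.

If $|s|\le r$, the definition of $\gamma(t)$ forces $|t|\le r$, and so $R=0$.

If $|s|>r$, it forces $|t|\ge r$, so the second formula for $G$ holds at both points. Put
$$n:=\frac s{|s|},\qquad m:=\frac t{|t|},\qquad d:=|n-m|,\qquad a:=\big||t|-|s|\big|.$$
Since $\Pi_ss=0$ and $n-m=\frac12d^2n-\Pi_sm$, we have
$$R=r(n-m)+\frac{r|t|}{|s|}\,\Pi_sm=\frac{rd^2}{2}\,n+\frac r{|s|}\big(|t|-|s|\big)\,\Pi_sm.$$
Now $|\Pi_sm|=|\Pi_s(m-n)|\le d$ and $|s-t|^2=a^2+|s||t|d^2$. Therefore
$$|R|\le\frac{rd^2}2+ad\le\frac{a^2+r^2d^2}{r}\le\frac{|s-t|^2}{r}\le\frac{|s-t|^2}{\gamma(t)}.\qquad\square$$

From now on, $\Phi$, $G$, $N$, $R$ and $\gamma$ are applied to fields pointwise, with $r=r(x)$. The next proposition recovers the formula of [1] for the plastic strain and the differentiability result [10, Corollary 3.6].

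PROPOSITION 3.2. *For every $v\in V$, the unique minimizer of $\bar J(v,\cdot)$ is*
$$\tilde p(v):=p_{k-1}+\frac{\xi}{\sqrt{2\mu}}\,G(s(v)).$$
*The functional $J(v):=\bar J(v,\tilde p(v))$ is Fréchet differentiable, with*
$$DJ(v;w)=\langle\varepsilon(v)-\tilde p(v),\varepsilon(w)\rangle_{\mathbb C}-l(w)=\langle\varepsilon(v)-p_{k-1},\varepsilon(w)\rangle_{\mathbb C}-\xi\langle G(s(v)),Sw\rangle_Q-l(w).\tag{3.4}$$
*It is strictly convex on $U$ and has exactly one minimizer $u$ in $U$. This is also the only solution in $U$ of*
$$DJ(u;w)=0\qquad\forall\,w\in X.\tag{3.5}$$

*Proof.* Write $q=p_{k-1}+z/\sqrt{2\mu}$ with $z$ trace-free. Expanding the squares gives
$$\bar J(v,q)=\bar J(v,p_{k-1})+\int_\Omega\Big(\frac{|z|^2}{2\xi}+r|z|-\langle s(v),z\rangle_F\Big)\mathrm dx.$$
The integrand is strictly convex in $z$. For given $|z|$ it is smallest when $z$ has the direction of $s(v)$. Minimizing the resulting quadratic polynomial in $|z|\ge0$ gives $z=\xi G(s(v))$, with minimal value $-\xi\Phi(s(v))$. This proves the formula for $\tilde p$, and
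$$J(v)=\frac12\|\varepsilon(v)-p_{k-1}\|_{\mathbb C}^2-\xi\int_\Omega\Phi(s(v))\,\mathrm dx-l(v)+\frac12\|\alpha_{k-1}\|_{L_2}^2.$$
Integration of (3.2) along a segment yields $0\le\Phi(t)-\Phi(s)-\langle G(s),t-s\rangle_F\le\frac12|t-s|^2$. By (2.2), the bounded linear functional defined by (3.4) thus satisfies
$$\frac{1-\xi}2\|w\|_E^2\le J(v+w)-J(v)-DJ(v;w)\le\frac12\|w\|_E^2\qquad\forall\,v,w\in V.$$
Hence $J$ is Fréchet differentiable, and it is strictly convex and coercive on $U$. A continuous, strictly convex and coercive functional on a closed affine subspace of a Hilbert space has exactly one minimizer [9, Chapter II, Proposition 1.2]. By convexity, (3.5) characterizes it. $\square$

In the discrete case, (3.5) is [10, Problem 4.12].

## 4. Convergence of the Slant Newton Method

For $v\in U$ we define the symmetric bilinear form
$$B_v(w,\bar w):=\langle\varepsilon(w),\varepsilon(\bar w)\rangle_{\mathbb C}-\xi\langle N(s(v))Sw,S\bar w\rangle_Q.\tag{4.1}$$
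One step of the method maps $v$ to the solution $v^+\in U$ of
$$B_v(v^+-v,w)=-DJ(v;w)\qquad\forall\,w\in X.\tag{4.2}$$
Starting from $v^0\in U$, the iterates are $v^{j+1}:=(v^j)^+$. They converge *super-linearly* if $\|v^{j+1}-u\|\le\theta_j\|v^j-u\|$ with $\theta_j\to0$. This property is the same for $\|\cdot\|_E$ and $\|\cdot\|_V$.

REMARK 4.1. This is the method of [10]. Indeed, for $|s|>r$, $n=s/|s|$ and $\beta=1-r/|s|$, we have $N(s)q=\beta q+(1-\beta)\langle n,q\rangle_F\,n$. So $B_v$ is the form $(DJ_k)^o(v)$ of [10, (4.5), (4.10), (4.17)]. The plastic region is $\{|s(v)|>r\}$, as in [10, (3.24), (5.8)].

### 4.1. The Error after One Step

We abbreviate $\gamma:=\gamma(s(u))$. This is a measurable function on $\Omega$ that is positive almost everywhere and does not depend on the iterates. We need no uniform lower bound for it.

LEMMA 4.2. *For every $v\in U$, equation (4.2) has a unique solution $v^+$. With $e:=v-u$, there holds*
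$$\|v^+-u\|_E\le\kappa\,\big\|\,|Se|\min\{1,|Se|/\gamma\}\big\|_{L_2}.\tag{4.3}$$

*Proof.* From $0\le N\le\mathrm{Id}$ and (2.2) we get
$$(1-\xi)\|w\|_E^2\le B_v(w,w)\le\|w\|_E^2.\tag{4.4}$$
So $B_v$ is an equivalent scalar product on $X$, and the Riesz theorem gives a unique $v^+$. By (4.2) and (3.5), for all $w\in X$,
$$B_v(v^+-u,w)=B_v(e,w)-DJ(v;w)+DJ(u;w)=-\xi\,\langle R(s(v),s(u)),Sw\rangle_Q,$$
because the elastic terms in (4.1) and (3.4) cancel. The choice $w=v^+-u$, together with (4.4) and (2.2), yields
$$(1-\xi)\|v^+-u\|_E\le\xi\,\|R(s(v),s(u))\|_Q.$$
Since $s(v)-s(u)=Se$, Lemma 3.1 completes the proof. $\square$

### 4.2. The Finite Dimensional Case

The following theorem contains [10, Theorem 4.14].

THEOREM 4.3. *Let $X$ be any finite dimensional subspace of $V_0$. Then the slant Newton iterates converge super-linearly to the solution $u$ of (3.5) whenever $v^0\in U$ and $\|v^0-u\|_V$ is small enough.*

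*Proof.* Let $(w_i)$ be a basis of $X$ that is orthonormal with respect to $\|\cdot\|_E$, and put
$$M:=\Big(\sum_i|Sw_i|^2\Big)^{1/2}\in L_2(\Omega).$$
By the Cauchy-Schwarz inequality, $|Se|\le M\|e\|_E$ almost everywhere, for every $e\in X$. So (4.3) shows that the errors $\delta_j:=\|v^j-u\|_E$ satisfy
$$\delta_{j+1}\le\omega(\delta_j)\,\delta_j,\qquad\text{where}\quad\omega(\delta):=\kappa\,\big\|M\min\{1,\delta M/\gamma\}\big\|_{L_2}.\tag{4.5}$$
The function $\omega$ is non-decreasing. Since $\gamma>0$ almost everywhere, dominated convergence gives $\omega(\delta)\to0$ as $\delta\to0$.

If $\delta_0$ is so small that $\omega(\delta_0)\le\frac12$, then $\delta_j\le2^{-j}\delta_0$ by induction. Hence $\omega(\delta_j)\to0$, and (4.5) is the assertion. $\square$

REMARK 4.4. The same estimates give two further facts.

(i) Suppose that the functions in $U$ are piecewise affine, and that $p_{k-1}$ and $\alpha_{k-1}$ are piecewise constant, on one finite triangulation. Then $M$ and $\gamma$ take finitely many values, and (4.5) gives $\delta_{j+1}\le\kappa\|M^2/\gamma\|_{L_2}\,\delta_j^2$. This is the known quadratic convergence (cf. [6]), with an explicit constant.

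(ii) For every $X$, (4.3) and (2.2) give $\delta_{j+1}\le\kappa\,\delta_j$. If $\kappa<1$, the method therefore converges from every initial value. If in addition $X$ is finite dimensional, the convergence is super-linear.

### 4.3. The Infinite Dimensional Case

Finite dimensionality was used only to obtain the majorant $M$. A reverse Hölder inequality can take its place.

THEOREM 4.5. *Let $X$ be any closed subspace of $V_0$, and let $\epsilon>0$ and $C>0$. Then there exists $\rho>0$ with the following property. Every sequence of slant Newton iterates that satisfies $\|v^0-u\|_E\le\rho$ and*
$$\|S(v^j-u)\|_{L_{2+\epsilon}}\le C\,\|v^j-u\|_E\qquad\forall\,j\ge0\tag{4.6}$$
*converges super-linearly to $u$.*

*Proof.* Define $\nu$ by $\frac1\nu+\frac1{2+\epsilon}=\frac12$. Let $e=v^j-u$ and $\delta_j=\|e\|_E$. By (2.2) and Chebyshev's inequality, the set $\{|Se|>\sqrt{\delta_j}\}$ has measure at most $\delta_j$. We bound the minimum in (4.3) by $1$ on this set, and by $\min\{1,\sqrt{\delta_j}/\gamma\}$ elsewhere. Hölder's inequality and (4.6) then give
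$$\delta_{j+1}\le\omega(\delta_j)\,\delta_j,\qquad\text{where}\quad\omega(\delta):=\kappa C\Big(\delta^{1/\nu}+\big\|\min\{1,\sqrt\delta/\gamma\}\big\|_{L_\nu}\Big).$$
Again, $\omega$ is non-decreasing and $\omega(\delta)\to0$ as $\delta\to0$. Choose $\rho$ with $\omega(\rho)\le\frac12$ and conclude as in Theorem 4.3. $\square$

Like the assumption in [10], condition (4.6) concerns the iterates. We do not derive it from the data.

## 5. An Example of Cycling

In our notation, [10, Theorem 4.11] asserts local super-linear convergence for $X=V_0$ under the assumption
$$|s(v)|-r\in L_{2+\epsilon}(\Omega)\quad\text{for some }\epsilon>0.\tag{5.1}$$
According to [10, § 4.3], this is required either for all $v\in V_D$ or at least for the iterates. We show that the second version is not sufficient and that the first is never satisfied. The example places the familiar two-cycle of Newton's method for an odd scalar function in a thin shear layer.

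PROPOSITION 5.1. *Let $\kappa>1$, that is, $\sigma_y^2H^2<2\mu$. Let $\Omega=\,]0,1[^3$, let $\Gamma_D$ be the face $x_1=1$, and let $X=U=V_0$. Let $l$, $p_{k-1}$ and $\alpha_{k-1}$ vanish, so that $u=0$ and $r$ is constant. For $0<h<1$ put*
$$v^0(x):=\frac{\kappa r}{\sqrt\mu}\,\big(0,\ \max\{0,h-x_1\},\ 0\big)^T.$$
*Then $\|v^0-u\|_E=\kappa r\sqrt h$, and for all $j$ there hold $v^j=(-1)^jv^0$ and $|s(v^j)|\le\kappa r$.*

*Proof.* Let $v=\pm v^0$ and $s:=s(v)=Sv$. The strain $\varepsilon(v)$ is trace-free, so $\langle\varepsilon(v),\varepsilon(w)\rangle_{\mathbb C}=\langle s,Sw\rangle_Q$ for all $w\in V_0$. We have $|s|=\kappa r>r$ in the layer $x_1<h$, and $s=0$ outside. This gives the value of the norm. It also shows that $N(s)s=s$ and $G(s)=(1-1/\kappa)s$ almost everywhere. Since $\xi/\kappa=1-\xi$, we obtain
$$B_v(v,w)=(1-\xi)\langle s,Sw\rangle_Q,\qquad DJ(v;w)=2(1-\xi)\langle s,Sw\rangle_Q.$$
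Thus $v^+-v=-2v$ solves (4.2), that is, $v^+=-v$. $\square$

Here the solution and all iterates satisfy (5.1), even with an $L_\infty$ bound that is independent of $j$ and $h$. The initial error tends to zero with $h$, but the iteration does not converge. The condition $\kappa>1$ holds for the material parameters of the benchmark in [10, § 6], where $\kappa\approx4.75$.

By Remark 4.4(ii), cycling is impossible for $\kappa<1$. We do not decide whether (5.1) for the iterates implies a super-linear rate when $\kappa\le1$.

REMARK 5.2. Condition (5.1) cannot hold for all $v\in V_D$, whatever the data are. Choose a compact set $K\subset\Omega$ of positive measure on which $r$ and $s(v_D)$ are bounded, and a function $\chi\in C_c^\infty(\Omega)$ that equals $1$ near $K$. By Fubini's theorem, there is a set $T\subset\mathbb R$ of positive measure such that the areas of the sections $K\cap\{x_1=\tau\}$, $\tau\in T$, have a positive lower bound.

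Take $\psi\in H^1_{\rm loc}(\mathbb R)$ such that $\psi'$ belongs to $L_{2+\epsilon}(T)$ for no $\epsilon>0$. Then $v:=v_D+\chi\,(0,\psi(x_1),0)^T$ lies in $V_D$ and violates (5.1), because $|S(v-v_D)|=\sqrt\mu\,|\psi'(x_1)|$ on $K$.

REMARK 5.3. If a triangulation of the cube resolves the plane $x_1=h$, then $v^0$ is a piecewise affine finite element function, and the proof of Proposition 5.1 applies unchanged to the discrete iteration. For these data, the radius of convergence in Theorem 4.3, measured in $\|\cdot\|_E$, is at most $\kappa r\sqrt h$. This is an explicit instance of the mesh dependence noted in [6, § 3.2].

REMARK 5.4. The obstacle in the continuous case is the well-known norm gap [11, Proposition 4.1], which is also discussed for related methods in [4, § 1.3]. The $L_2$ norm of the remainder is small relative to the $L_{2+\epsilon}$ norm of the strain error, but in general not relative to its $L_2$ norm. Condition (5.1) does not compare these two norms, whereas (4.6) does.

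## REFERENCES

[1] J. Alberty, C. Carstensen, and D. Zarrabi, *Adaptive numerical analysis in primal elastoplasticity with hardening*, Comput. Methods Appl. Mech. Engrg., 171 (1999), pp. 175–204.

[2] A. Alphonse, C. Christof, M. Hintermüller, and I. P. A. Papadopoulos, *A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities*, arXiv:2409.19637, 2024.

[3] P. Bammer, L. Banz, M. Schönauer, and A. Schröder, *A semismooth Newton solver and its application to hp-FE discretizations in elastoplasticity and frictional contact*, arXiv:2511.17295, 2025.

[4] S. Bartels and A. Kaltenbach, *A prox-based semi-smooth Newton method for convex variational problems*, arXiv:2606.25948, 2026.

[5] R. Blaheta, *Convergence of Newton-type methods in incremental return mapping analysis of elasto-plastic problems*, Comput. Methods Appl. Mech. Engrg., 147 (1997), pp. 167–185.

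[6] M. Čermák, T. Kozubek, S. Sysala, and J. Valdman, *A TFETI domain decomposition solver for elastoplastic problems*, Appl. Math. Comput., 231 (2014), pp. 634–653. Section numbers refer to arXiv:1205.1926.

[7] X. Chen, Z. Nashed, and L. Qi, *Smoothing methods and semismooth methods for nondifferentiable operator equations*, SIAM J. Numer. Anal., 38 (2000), pp. 1200–1216.

[8] G. Duvaut and J. L. Lions, *Inequalities in mechanics and physics*, Springer-Verlag, Berlin, 1976.

[9] I. Ekeland and R. Témam, *Convex analysis and variational problems*, SIAM, Philadelphia, 1999.

[10] P. G. Gruber and J. Valdman, *Solution of one-time-step problems in elastoplasticity by a slant Newton method*, SIAM J. Sci. Comput., 31 (2009), pp. 1558–1580.

[11] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

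[12] M. Kojima and S. Shindo, *Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations*, J. Oper. Res. Soc. Japan, 29 (1986), pp. 352–375.

[13] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Programming, 58 (1993), pp. 353–367.

[14] M. Sauter and C. Wieners, *On the superlinear convergence in computational elasto-plasticity*, Comput. Methods Appl. Mech. Engrg., 200 (2011), pp. 3646–3658.

[15] A. Schiela, *A simplified approach to semismooth Newton methods in function space*, SIAM J. Optim., 19 (2008), pp. 1417–1432.

[16] S. Sysala, *Application of a modified semismooth Newton method to some elasto-plastic problems*, Math. Comput. Simulation, 82 (2012), pp. 2004–2021.

[17] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2002), pp. 805–842.
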